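\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ws}{\stackrel{\star}{\rightharpoonup}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\jump}[1]{[\![#1]\!]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{No-gap second-order conditions and generic single point sources\\
for optimal control in $L^2(0,T;\MM(\Omega))$}
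\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal control problems without control bounds whose only control cost is the norm of $L^2(0,T;\MM(\Omega))$. Consider a nonzero stationary point at which the smooth part of the objective has a weak-$\star$ continuous Hessian, and whose adjoint state is of class $C^{2,1}$ and nonzero at every time. We prove that quadratic growth in a dual norm of transport type forces the control to be \emph{one} point source, moving along a path with finitely many jumps. Under strict complementarity, we compute the weak-$\star$ second subderivative at such controls and characterize quadratic growth explicitly.

For quadratic tracking with the heat equation, observed at a time after the control horizon, this situation is generic. On an open and dense subset of the targets with nonzero optimal control, the solution is a single source with quadratic growth, and its path and jump times depend smoothly on the target. For distributed tracking in dimension at most three, a Baire-generic $L^2$ target yields at most one source at almost every time.
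\end{abstract}

\noindent\textbf{MSC:} 49K20, 49K27, 49K40, 49J52

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{eq:P}\tag{P}
\text{Minimize}\quad J(u):=F(u)+\mu j(u)\qquad\text{w.r.t. } u\in U:=L^2(0,T;\MM(\Omega)),
\end{equation}
where $\mu>0$ and
\[
j(u):=\Big[\int_0^T\norm{u(t)}_{\MM(\Omega)}^2\dt\Big]^{1/2}.
\]
The smooth part $F$ need not be convex. Typically, it is a tracking functional for a parabolic equation with source $u$. The functional $j$ is the spatio-temporal sparsity functional $j_2$ of \cite{CHW,BW}, extended to measures. This extension restores the existence of solutions once the Tikhonov term and the control bounds are removed.

Problem \eqref{eq:P} goes back to \cite{CCK}. It is attractive because $U$ contains moving point sources $a(t)\delta_{x(t)}$, whereas the space $\MM(\Omega;L^2(0,T))$ of \cite{KPV} describes sources at rest. The first-order conditions show that an optimal $u(t)$ is concentrated on the set where the modulus of the adjoint state is maximal. They do not tell how many sources there are, how they move, or whether they persist when the data are perturbed.

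For measures that do not depend on time, such questions are answered by second-order information. Stability of the support under nondegeneracy was proved in \cite{DP}. In \cite{WWa}, nondegeneracy was related to no-gap second-order conditions and to quadratic growth in the bounded Lipschitz norm. The underlying theory of weak-$\star$ second subderivatives was developed in \cite{CW,WW} and applied there to bang-bang problems. Borchard and Wachsmuth \cite{BW} completed this theory by showing that its non-degeneracy condition \eqref{eq:NDC} is necessary for quadratic growth. They also computed the second subderivative of $j_2$ in $L^2$, which serves problems with a Tikhonov term, and left the analysis of $j_2$ without that term open. We carry out such an analysis for \eqref{eq:P}. The variant with pointwise control bounds is a different problem and is not treated here. We are not aware of earlier no-gap conditions, or of earlier results on the stability of paths, for \eqref{eq:P}.

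We work in a space $X\supset U$ whose norm is small both for a small displacement of a source and for a small delay of a jump. The first two results below concern a nonzero stationary point and require Assumption~\ref{asm}: the Hessian of $F$ is weak-$\star$ continuous on $X$, and the adjoint state is of class $C^{2,1}$ and nonzero at every time.
\begin{enumerate}
\item Condition \eqref{eq:NDC} holds \emph{if and only if} the control is a single source that follows nondegenerate extrema of the adjoint state and has finitely many jumps, all transversal (Theorem~\ref{thm:NDC}). In particular, two simultaneous sources rule out quadratic growth in $X$. This is in contrast to \cite{WWa}, where any finite number of sources is possible.
\item Under strict complementarity, we compute the second subderivative at such a source (Theorem~\ref{thm:Gpp}). It consists of the expression found in \cite{BW} and two further terms, which account for moving the source and for shifting its jump times. This gives an explicit characterization of quadratic growth (Theorem~\ref{thm:main}).
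\item Consider the heat equation, observed on an open set at a time $T_1>T$. Strict complementarity and quadratic growth imply that the path, the amplitude and the jump times depend differentiably on linear perturbations of the cost of the observation (Theorem~\ref{thm:stab}). For quadratic tracking, both hypotheses hold on an open and dense subset of the targets with nonzero optimal control (Theorem~\ref{thm:generic}).
\item For the distributed tracking problem of \cite{CCK} on a smooth domain of dimension at most three, and for all $L^2$ targets outside a meagre set, the optimal control has at most one source at almost every time (Theorem~\ref{thm:CCK}).
\end{enumerate}
In these tracking problems, the convex penalty $j$ therefore generically selects a single mobile actuator.

Several ingredients have predecessors. The computation of second subderivatives from a preconjugate is taken from \cite{WW,WWa}. The term for the jump times is the analogue of the corner term for broken extremals in the control of ordinary differential equations, see \cite{OM}. For finitely many fixed actuators, the same type of penalty is known to promote switching \cite{Z,CRKB}. Genericity of bang-bang controls under linear perturbations was studied in \cite{DCW}. Finally, the regularity of generic adjoint states is a standard jet transversality argument \cite{GG}. That argument says nothing about \emph{optimal} adjoint states: they are projections onto a nonsmooth convex set, and a projection may send an open set into the corners. Lemma~\ref{lem:transfer} shows that this does not happen here.

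Section~\ref{sec:abstract} fixes the setting and recalls the abstract theory. Section~\ref{sec:sub} contains the second-order analysis of $j$. Section~\ref{sec:app} treats parabolic problems, including a semilinear equation in one space dimension.

\section{No-gap second-order conditions}\label{sec:abstract}

\subsection{Setting and review of the abstract theory}

Let $\Omega\subset\R^d$ be a bounded, connected, open set with smooth boundary, and let $I:=[0,T]$. The space $U$ consists of weak-$\star$ measurable functions. It is the dual of $L^2(I;C_0(\Omega))$, whose norm we denote by $|\cdot|_*$. We equip $V:=C^1(\bar\Omega)\cap C_0(\Omega)$ with the norm $\norm{\nabla\psi}_\infty$, which is a Lipschitz constant for $\psi$. The symbol $\nabla$ refers to $x$ when applied to functions of $(x,t)$. We set
\[
Y:=C(I;C_0(\Omega))\cap L^2(I;V),\qquad
\norm{\psi}_Y:=\max\{\norm{\psi}_\infty,\norm{\psi}_{L^2(I;V)}\},\qquad X:=Y^\star .
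\]
The space $Y$ is separable, and mollification in time shows that $C(I;V)$ is dense in it. Since $Y$ is dense in $L^2(I;C_0(\Omega))$, we have $U\subset X$. On $U$, the norm of $X$ dominates a multiple of $\int_0^T\norm{u(t)}_{V^\star}\dt$, the time integral of a Kantorovich--Rubinstein norm. We define $G:=\mu j$ on $U$ and $G:=\infty$ on $X\setminus U$.

The following assumption is in force in Sections~\ref{sec:abstract} and~\ref{sec:sub}.

\begin{assumption}\label{asm}
We are given $F\colon U\to\R$ and $\bar u\in U$ with $\rho:=j(\bar u)>0$.
\begin{enumerate}
\item There are $F'(\bar u)\in Y$ and a bounded bilinear form $F''(\bar u)$ on $X$ such that
\[
F(\bar u+h)=F(\bar u)+\dual{F'(\bar u)}{h}+\tfrac12F''(\bar u)h^2+o(\norm{h}_X^2)\qquad(h\in U,\ \norm{h}_X\to0).
\]
The map $h\mapsto F''(\bar u)h^2$ is sequentially weak-$\star$ continuous.
\item The point $\bar u$ is stationary, i.e., $-F'(\bar u)\in\partial G(\bar u)$.
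\item The scaled adjoint state $\bar p:=-\rho F'(\bar u)/\mu$ has continuous derivatives $\nabla\bar p$, $\nabla^2\bar p$, $\partial_t\bar p$ on $\Omega\times I$, and $\bar p(\cdot,t)\not\equiv0$ for every $t\in I$.
\end{enumerate}
\end{assumption}

We say that \emph{quadratic growth} holds at $\bar u$ if there are $c,\varepsilon>0$ with
\begin{equation}\label{eq:QG}
J(u)\ge J(\bar u)+\frac c2\norm{u-\bar u}_X^2\qquad\forall u\in U,\ \norm{u-\bar u}_X\le\varepsilon .
\end{equation}
For $s>0$ and $h\in X$, put
\[
\Delta_s(h):=\frac{G(\bar u+sh)-G(\bar u)+s\dual{F'(\bar u)}{h}}{s^2/2}.
\]
The weak-$\star$ second subderivative is
\[
G''(h):=G''(\bar u,-F'(\bar u);h):=\inf\Big\{\liminf_{k\to\infty}\Delta_{s_k}(h_k)\ \Big|\ s_k\searrow0,\ h_k\ws h\Big\}.
\]
The functional $G$ is \emph{weak-$\star$ twice epi-differentiable} at $\bar u$ for $-F'(\bar u)$ if, for all $h\in X$ and $s_k\searrow0$, some sequence $h_k\ws h$ satisfies $\Delta_{s_k}(h_k)\to G''(h)$. Because $F''(\bar u)h_k^2\to0$ whenever $h_k\ws0$, the non-degeneracy condition of \cite{CW,BW} reads
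\begin{equation}\label{eq:NDC}\tag{NDC}
\liminf_{k\to\infty}\Delta_{s_k}(h_k)>0\qquad\text{whenever } s_k\searrow0,\ h_k\ws0,\ \norm{h_k}_X=1 .
\end{equation}

\begin{theorem}[{\cite[Theorem~2.20, Theorem~2.5, Lemma~2.19]{BW}}]\label{thm:BW}\hfill
\begin{enumerate}
\item Quadratic growth holds at $\bar u$ if and only if \eqref{eq:NDC} holds and $F''(\bar u)h^2+G''(h)>0$ for all $h\in X\setminus\{0\}$.
\item If $\bar u$ is a local minimizer w.r.t.\ $\norm{\cdot}_X$, then $F''(\bar u)h^2+G''(h)\ge0$ for all $h\in X$.
\item If \eqref{eq:NDC} holds, its limit inferior has a positive lower bound that does not depend on the sequences.
\end{enumerate}
\end{theorem}

\subsection{The duality map}

For $p\in L^2(I;C_0(\Omega))$, the subdifferential of $\frac12|\cdot|_*^2$ at $p$ is
\[
\DD(p):=\{u\in U\mid j(u)\le|p|_*,\ \dual pu=|p|_*^2\}.
\]
By the equality cases in
$\dual pu\le\int_0^T\norm{p(t)}_\infty\norm{u(t)}_{\MM(\Omega)}\dt\le|p|_*\,j(u)$,
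a control $u$ belongs to $\DD(p)$ if and only if, for a.a.\ $t$,
\begin{equation}\label{eq:D}
u(t)=p(\cdot,t)\,\pi_t\quad\text{with a probability measure $\pi_t$ on }\operatorname{argmax}|p(\cdot,t)| .
\end{equation}
Stationarity of $\bar u$ is equivalent to $\bar u\in\DD(\bar p)$. We call $u\in U$ a \emph{single source} if $u(t)=a(t)\delta_{x(t)}$ for a.a.\ $t$, with measurable functions $a$ and $x$.

\begin{lemma}\label{lem:split}
Let $u\in\DD(p)$. If $u$ is a single source, it is an extreme point of $\DD(p)$. Otherwise, there is $v\in U\setminus\{0\}$ such that $v(t)$ has compact support in $\Omega$ for a.a.\ $t$ and
\[
u+\theta v\in\DD(p)\qquad\forall\theta\in L^\infty(I),\ \norm{\theta}_\infty\le1 .
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:D}. If $p(t)\ne0$, then $\pi_t=p(t)u(t)/\norm{p(t)}_\infty^2$ has compact support, and its barycenter $b(t)$ depends measurably on $t$. For $l=1,\dots,d$, set
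\[
v_l(t):=\frac{x_l-b_l(t)}{\diam\Omega}\,u(t)\quad\text{if } p(t)\ne0,\qquad v_l(t):=0\quad\text{otherwise}.
\]
Then $u+\theta v_l$ has the form \eqref{eq:D}. If all $v_l$ vanish, then $\pi_t=\delta_{b(t)}$ for a.a.\ $t$ with $p(t)\neq0$, and $u$ is a single source.
\end{proof}

It is easier to work with $\frac12j^2$ than with $j$. We set $E:=\infty$ on $X\setminus U$ and
\begin{align*}
E(u)&:=\tfrac12j(u)^2-\dual{\bar p}{u}+\tfrac12\rho^2&&(u\in U),\\
R(\psi)&:=\tfrac12|\bar p+\psi|_*^2-\tfrac12\rho^2-\dual{\psi}{\bar u}&&(\psi\in Y).
\end{align*}
The function $E$ is nonnegative and vanishes on $\DD(\bar p)$. The Fenchel--Young inequality gives
\begin{equation}\label{eq:FY}
E(u)\ge\dual{\psi}{u-\bar u}-R(\psi)\qquad\forall u\in X,\ \psi\in Y .
\end{equation}

\begin{lemma}\label{lem:E}
For $s_k\searrow0$ and $h_k\ws h$, we have
\[
\liminf_{k\to\infty}\Delta_{s_k}(h_k)=\frac\mu\rho\Big(\liminf_{k\to\infty}\frac{E(\bar u+s_kh_k)}{s_k^2/2}-\frac{\dual{\bar p}{h}^2}{\rho^2}\Big).
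\]
The same identity holds for the limit superior.
\end{lemma}
\begin{proof}
Let $u_k:=\bar u+s_kh_k$. If $u_k\notin U$, both quotients are infinite. Otherwise, set $D_k:=\rho j(u_k)-\dual{\bar p}{u_k}\ge0$. Then
\[
\Delta_{s_k}(h_k)=\frac{2\mu D_k}{\rho s_k^2},\qquad
E(u_k)=D_k+\tfrac12(j(u_k)-\rho)^2,\qquad
\rho\,(j(u_k)-\rho)=D_k+s_k\dual{\bar p}{h_k}.
\]
Along subsequences on which $D_k/s_k^2$ is bounded, we get $(j(u_k)-\rho)/s_k\to\dual{\bar p}{h}/\rho$. Along subsequences on which it tends to $\infty$, so does $E(u_k)/s_k^2$.
\end{proof}

\section{Second subderivative of the sparsity functional}\label{sec:sub}

We write
\[
w:=\tfrac12\bar p^2,\qquad m_0:=\min_{t\in I}\norm{\bar p(t)}_\infty>0,\qquad m_1:=\max_{t\in I}\norm{\bar p(t)}_\infty .
\]
The contact set $\mathcal A:=\{(x,t)\mid w(x,t)=\max w(\cdot,t)\}$ is a compact subset of $\Omega\times I$, and $\nabla\bar p=0$ on it. By \eqref{eq:D}, it contains the support $\Gamma$ of $\bar u$, viewed as a measure on $\Omega\times I$. For a single source $u(t)=a(t)\delta_{x(t)}$, completing the square yields
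\begin{equation}\label{eq:Esingle}
E(u)=\int_0^T\tfrac12\big(a(t)-\bar p(x(t),t)\big)^2+\max w(\cdot,t)-w(x(t),t)\dt .
\end{equation}

\begin{definition}\label{def:regular}
We call $\bar u$ a \emph{regular source} if $\bar u(t)=\bar a(t)\delta_{\bar x(t)}$ for a.a.\ $t$ and the following conditions hold.
\begin{enumerate}
\item There is a finite, possibly empty set $S=\{t_1<\dots<t_n\}\subset(0,T)$ such that $\bar x$ is continuous on $I\setminus S$ and has one-sided limits $x_i^-\ne x_i^+$ at each $t_i$.
\item The matrix $\nabla^2w$ is negative definite on the closure $\Gamma$ of the graph of $\bar x|_{I\setminus S}$.
\item The jumps are transversal: $\kappa_i:=\jump{\partial_tw}_i>0$ for all $i$, where $\jump g_i:=g(x_i^+,t_i)-g(x_i^-,t_i)$.
\end{enumerate}
We say that \emph{strict complementarity} holds if $\Gamma=\mathcal A$.
\end{definition}

Whenever $\bar u$ is a single source, \eqref{eq:D} gives $\bar a(t)=\bar p(\bar x(t),t)$, and thus $|\bar a|\ge m_0$.

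We use the following elementary fact repeatedly. Let $(x_0,t_0)\in\mathcal A$ with $\nabla^2w(x_0,t_0)$ negative definite. For $t$ near $t_0$, the function $w(\cdot,t)$ is uniformly concave on a small closed ball around $x_0$. Its maximizer $x(t)$ on this ball is an interior point and depends continuously on $t$. We call it the \emph{branch} through $(x_0,t_0)$. By Danskin's theorem, its \emph{value} $M(t):=w(x(t),t)$ is continuously differentiable. For some $c>0$,
\begin{equation}\label{eq:branch}
M'(t)=\partial_tw(x(t),t),\qquad w(x,t)\le M(t)-c|x-x(t)|^2\quad\text{on the ball}.
\end{equation}

\subsection{Characterization of the non-degeneracy condition}

\begin{lemma}\label{lem:nec}
If \eqref{eq:NDC} holds, then $\bar u$ is a regular source.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:BW}(iii), Lemma~\ref{lem:E} and normalization, there is $c_0>0$ such that
\begin{equation}\label{eq:NDCE}
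\liminf_{k\to\infty}\frac{E(\bar u+s_kh_k)}{s_k^2}\ge c_0\liminf_{k\to\infty}\norm{h_k}_X^2\qquad\text{whenever } s_k\searrow0,\ h_k\ws0 .
\end{equation}
We set $r_k(t):=\sin(kt)$. Multiplication by $r_k$ does not increase the norm of $Y$.

\emph{Step 1: $\bar u$ is a single source.}
Otherwise, take $v$ from Lemma~\ref{lem:split} and set $h_k:=r_kv$. Then $E(\bar u+sh_k)=0$ for $0<s\le1$, and $h_k\ws0$ by the Riemann--Lebesgue lemma. Choose $\psi\in Y$ with $\dual\psi v\ne0$. Since $\dual{r_k\psi}{h_k}\to\frac12\dual\psi v$, we have $\liminf\norm{h_k}_X>0$. This contradicts \eqref{eq:NDCE}.

Hence $\bar u(t)=\bar a(t)\delta_{\bar x(t)}$, and $(\bar x(t),t)\in\Gamma$ for a.a.\ $t$. Every neighborhood of a point of $\Gamma$ contains $(\bar x(t),t)$ for a set of times of positive measure.

\emph{Step 2: $\nabla^2w$ is negative definite on $\Gamma$.}
It is negative semidefinite there. Suppose that $e^\top\nabla^2w(x_0,t_0)e=0$ for some $(x_0,t_0)\in\Gamma$ and some unit vector $e$. Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $x_0$, and let $\varepsilon>0$. By Lusin's theorem, there is a compact set $A\subset I$ with $0<|A|\le1$ on which $\bar x$ is continuous and $\bar a$ has constant sign, and such that, for $t\in A$,
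\[
(\bar x(t),t)\in\Gamma,\qquad \zeta=1\text{ near }\bar x(t),\qquad |e^\top\nabla^2w(\bar x(t),t)e|\le\varepsilon .
\]
We define
\[
x_k:=\bar x+k^{-1}r_k\chi_Ae,\qquad u_k(t):=\bar p(x_k(t),t)\,\delta_{x_k(t)},\qquad h_k:=k(u_k-\bar u).
\]
By \eqref{eq:Esingle}, we have $k^2E(u_k)\le\varepsilon|A|$ for large $k$. For every $\psi\in Y$, dominated convergence yields
\[
\int_A\big|\dual{\psi(t)}{h_k(t)}-r_k(t)\,\bar a(t)\,e\cdot\nabla\psi(\bar x(t),t)\big|\dt\to0 .
\]
Therefore $h_k\ws0$ and
\begin{equation}\label{eq:test}
\dual{r_k\psi}{h_k}\to\frac12\int_A\bar a(t)\,e\cdot\nabla\psi(\bar x(t),t)\dt .
\end{equation}
Let $\tilde x\in C(I;\R^d)$ extend $\bar x|_A$. Choose $\theta\in C(I)$ with $\chi_A\le\theta\le1$ and $\int_I\theta^2\dt\le2|A|$, and take
\[
\psi(x,t):=\theta(t)\,\zeta(x)\sin\big(|A|^{-1/2}e\cdot(x-\tilde x(t))\big).
\]
Then $\norm\psi_Y\le C:=\sqrt2\,(1+\norm{\nabla\zeta}_\infty)$, and the limit in \eqref{eq:test} has modulus at least $\frac12m_0|A|^{1/2}$. Now \eqref{eq:NDCE} gives $\varepsilon\ge c_0m_0^2/(4C^2)$. This is false for small $\varepsilon$.

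\emph{Step 3: the branches at a given time have distinct slopes.}
Fix $t_0\in I$. The slice of $\Gamma$ at $t_0$ is nonempty and compact. By Step~2, it consists of finitely many points. Let $x_1(t),\dots,x_r(t)$ be the branches through these points, with values $M_1,\dots,M_r$. Up to a null set, the sets $I_l:=\{t\mid\bar x(t)=x_l(t)\}$ partition a neighborhood of $t_0$ in $I$. We say that the index $l$ \emph{occurs} in an interval if $I_l$ meets it in a set of positive measure.

All $M_l$ agree at $t_0$, and $M_l$ is the largest of them a.e.\ on $I_l$. For small $\delta>0$, therefore, only indices with the largest slope $M_l'(t_0)$ occur in $(t_0,t_0+\delta)$, and only indices with the smallest slope occur in $(t_0-\delta,t_0)$. By the definition of $\Gamma$, every index occurs in at least one of these intervals.

Suppose that two indices have the same slope. If all slopes agree, put $W_\delta:=(t_0-\delta,t_0+\delta)\cap I$. Otherwise, let $W_\delta$ be the one-sided interval in which these two indices occur. In both cases, at least two indices occur in $W_\delta$, and all indices occurring there have the same slope. Let $1$ be one of them.

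Slide a short interval from a density point of $I_1\cap W_\delta$ to a density point of $W_\delta\setminus I_1$. This produces an interval $W\subset W_\delta$ with $|I_1\cap W|=|W|/2$. Set $s_\delta:=|W|/(2r)$. There are an index $l\ne1$ and sets $A_1\subset I_1\cap W$ and $A_l\subset I_l\cap W$, both of measure $s_\delta$. We exchange the two branches on these sets:
\[
u_\delta(t):=\begin{cases}
\bar p(x_l(t),t)\,\delta_{x_l(t)}&\text{if } t\in A_1,\\
\bar p(x_1(t),t)\,\delta_{x_1(t)}&\text{if } t\in A_l,\\
\bar u(t)&\text{otherwise},
\end{cases}
\qquad h_\delta:=\frac{u_\delta-\bar u}{s_\delta}.
\]
The function $M_1-M_l$ has a zero in $W$, and its derivative on $W$ tends to zero uniformly as $\delta\searrow0$. Hence \eqref{eq:Esingle} gives $E(u_\delta)=o(s_\delta^2)$. For $\psi\in Y$, we have
\[
\dual\psi{h_\delta}=\frac1{s_\delta}\Big(\int_{A_1}g\dt-\int_{A_l}g\dt\Big),\qquad g(t):=(\bar p\psi)(x_l(t),t)-(\bar p\psi)(x_1(t),t).
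\]
Since $g$ is continuous, $h_\delta\ws0$. Now take $\psi=\theta(t)\zeta(x)$, where the fixed function $\zeta\in C_c^\infty(\Omega)$ equals $1$ near $x_1(t_0)$ and $0$ near the other points of the slice. The supremum of $\dual\psi{h_\delta}$ over $\theta\in C(I)$ with $|\theta|\le1$ is at least $m_0$. Thus $\norm{h_\delta}_X$ stays away from zero, which contradicts \eqref{eq:NDCE}.

\emph{Step 4: conclusion.}
The slopes are distinct, and each of them is the largest or the smallest. Hence $r\le2$. If $r=1$, then $\bar x$ coincides a.e.\ with a continuous branch near $t_0$. If $r=2$, one index occurs only to the left of $t_0$, and the other one, which has the larger slope, only to the right. Thus $t_0\in(0,T)$, and $\bar x$ has an isolated, transversal jump there. Compactness of $I$ finishes the proof.
\end{proof}

For the converse, we bound $R$ quadratically. Contact points outside of $\Gamma$ are handled by one fixed correction $\phi$.

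\begin{lemma}\label{lem:suff}
Let $\bar u$ be a regular source. There are $\phi\in Y$ and $C_0,\eta_0>0$ such that
\[
R(\eta(\psi-\phi))\le C_0\eta^2\qquad\forall\eta\in(0,\eta_0],\ \psi\in Y,\ \norm\psi_Y\le1 .
\]
\end{lemma}
\begin{proof}
For every $\psi\in Y$, we have
\begin{equation}\label{eq:R}
R(\psi)=\int_0^T\max_{x\in\bar\Omega}\Big[\big(w+\bar p\psi+\tfrac12\psi^2\big)(x,t)-(w+\bar p\psi)(\bar x(t),t)\Big]\dt .
\end{equation}
By \eqref{eq:branch}, transversality and compactness of $\Gamma$, there are $c>0$ and a relatively open set $W\supset\Gamma$ in $\Omega\times I$ such that
\[
w(x,t)-w(\bar x(t),t)\le-c\min\{|x-\bar x(t)|^2,\dist(t,S)\}\qquad\forall(x,t)\in W,\ t\notin S .
\]
Here $\dist(t,\emptyset)=\infty$. Choose a smooth function $\zeta$ on $\bar\Omega\times I$ with $0\le\zeta\le1$, $\zeta=0$ on $\Gamma$, and $\zeta=1$ outside of $W$. We set
\[
C_1:=2m_1/m_0^2,\qquad\phi:=C_1\zeta\bar p,\qquad\eta_0:=1/(2C_1).
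\]
Let $\norm\psi_Y\le1$. The function $\ell(t):=\norm{\bar p(t)\psi(t)}_V$ is bounded in $L^2(I)$ independently of $\psi$. With $\eta(\psi-\phi)$ in place of $\psi$, the bracket in \eqref{eq:R} is at most $C\eta^2$ plus
\[
(1-2C_1\eta\zeta(x,t))\,w(x,t)-w(\bar x(t),t)+\eta\min\{2m_1,\ell(t)|x-\bar x(t)|\}.
\]
Outside of $W$, this expression is at most $-C_1\eta m_0^2+2m_1\eta=0$. On $W$, it is at most
\[
\frac{\eta^2\ell(t)^2}{4c}+\max\{0,\,2m_1\eta-c\dist(t,S)\}.
\]
Since $S$ is finite, integration over $t$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:NDC}
Under Assumption~\ref{asm}, condition \eqref{eq:NDC} holds if and only if $\bar u$ is a regular source.
\end{theorem}
\begin{proof}
One implication is Lemma~\ref{lem:nec}. Let $\bar u$ be a regular source, and let $s_k$ and $h_k$ be as in \eqref{eq:NDC}. Insert $\eta(\psi-\phi)$ into \eqref{eq:FY}, apply Lemma~\ref{lem:suff}, and take the supremum over $\norm\psi_Y\le1$. This gives
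\[
E(\bar u+s_kh_k)\ge\eta s_k\big(1-\dual\phi{h_k}\big)-C_0\eta^2 .
\]
The choice $\eta=s_k/(2C_0)$ yields $\liminf E(\bar u+s_kh_k)/s_k^2\ge1/(4C_0)$. Now apply Lemma~\ref{lem:E} with $h=0$.
\end{proof}

\subsection{Computation of the second subderivative}

Let $\bar u$ be a regular source. The matrices $B(t):=-\nabla^2w(\bar x(t),t)$ are bounded and uniformly positive definite. A variation of $\bar u$ is described by a change $\alpha$ of the amplitude, a displacement $\beta$ of the path, and delays $\tau_i$ of the jumps. We collect them in $z=(\alpha,\beta,\tau)$ and introduce the Hilbert space
\[
Z:=L^2(I)\times L^2(I;\R^d)\times\R^n,\qquad
\norm z_Z^2:=\int_0^T\alpha^2+\beta^\top B\beta\dt+\sum_{i=1}^n\kappa_i\tau_i^2 .
\]
The corresponding direction $\Lambda z\in X$ is given by
\[
\dual\psi{\Lambda z}:=\int_0^T\alpha(t)\,\psi(\bar x(t),t)+\bar a(t)\,\beta(t)\cdot\nabla\psi(\bar x(t),t)\dt-\sum_{i=1}^n\tau_i\jump{\bar p\psi}_i .
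\]
We have $\dual\psi{\Lambda z}=(\Lambda_*\psi,z)_Z$ with the bounded operator $\Lambda_*\colon Y\to Z$,
\[
\Lambda_*\psi:=\Big(\psi(\bar x(\cdot),\cdot),\ \bar aB^{-1}\nabla\psi(\bar x(\cdot),\cdot),\ \big(-\jump{\bar p\psi}_i/\kappa_i\big)_i\Big).
\]

The operator $\Lambda$ is injective. To see this, let $\Lambda z=0$ and fix $\zeta\in V$. The functional $\theta\mapsto\dual{\theta\zeta}{\Lambda z}$ on $C(I)$ is the zero measure. Its atoms give $\tau_i\jump{\bar p\zeta}_i=0$ for every $\zeta$, so $\tau=0$. Its density gives $\alpha=0$ and then $\beta=0$, if we take $\zeta=1$ and $\zeta=x_l$ near the path.

\begin{lemma}\label{lem:expand}
Let $\bar u$ be a regular source with strict complementarity. For every $\psi\in C(I;V)$,
\[
R(s\psi)=\frac{s^2}2\norm{\Lambda_*\psi}_Z^2+o(s^2)\qquad\text{as } s\searrow0 .
\]
\end{lemma}
\begin{proof}
We use \eqref{eq:R}. Cover $\Gamma$ by finitely many neighborhoods on which \eqref{eq:branch} holds. Since $\Gamma=\mathcal A$, all spatial maximizers of $w+s\bar p\psi+\frac12s^2\psi^2$ lie in these neighborhoods when $s$ is small. By \eqref{eq:branch}, the maximizers near a branch $x(t)$ have distance $O(s)$ from it. We have $\nabla\bar p=0$ along the branch. Taylor expansion therefore shows that the maximum near the branch equals
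\begin{equation}\label{eq:localmax}
\Big[w+s\bar p\psi+\frac{s^2}2\Big(\psi^2+\bar p^2\,\nabla\psi^\top(-\nabla^2w)^{-1}\nabla\psi\Big)\Big](x(t),t)+o(s^2),
\end{equation}
uniformly in $t$. Taking the branch $\bar x(t)$ at all times produces the integral part of $\frac{s^2}2\norm{\Lambda_*\psi}_Z^2$.

Near $t_i$, two branches compete. The quantity \eqref{eq:localmax} for the branch through $x_i^+$ exceeds the one for $x_i^-$ by
\[
\kappa_i(t-t_i)+s\jump{\bar p\psi}_i+o(|t-t_i|+s).
\]
Hence the branch different from $\bar x(t)$ can win only if $|t-t_i|=O(s)$. After the substitution $t=t_i+s\sigma$, the resulting gain is $s^2$ times the area of a triangle, up to $o(s^2)$. This area is $\jump{\bar p\psi}_i^2/(2\kappa_i)$, which gives the remaining part of $\frac{s^2}2\norm{\Lambda_*\psi}_Z^2$.
\end{proof}

\begin{theorem}\label{thm:Gpp}
Under Assumption~\ref{asm}, let $\bar u$ be a regular source with strict complementarity. Then $G$ is weak-$\star$ twice epi-differentiable at $\bar u$ for $-F'(\bar u)$. For $z=(\alpha,\beta,\tau)\in Z$, we have
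\begin{equation}\label{eq:Gpp}
G''(\Lambda z)=\frac\mu\rho\bigg[\int_0^T\alpha^2\dt-\frac1{\rho^2}\Big(\int_0^T\bar a\alpha\dt\Big)^2+\int_0^T\beta^\top B\beta\dt+\sum_{i=1}^n\kappa_i\tau_i^2\bigg],
\end{equation}
and $G''(h)=\infty$ for all $h\in X\setminus\Lambda Z$.
\end{theorem}
\begin{proof}
Since $\nabla\bar p=0$ on $\Gamma$ and $\jump{\bar p^2}_i=0$, we have $\dual{\bar p}{\Lambda z}=\int_0^T\bar a\alpha\dt$. By Lemma~\ref{lem:E}, it is enough to study the difference quotients of $E$.

\emph{Lower bound.}
Let $s_k\searrow0$ and $h_k\ws h$, and suppose that $L:=\liminf2E(\bar u+s_kh_k)/s_k^2$ is finite. Inequality \eqref{eq:FY}, applied to $s_k\psi$, and Lemma~\ref{lem:expand} yield
\[
L\ge2\dual\psi h-\norm{\Lambda_*\psi}_Z^2\qquad\forall\psi\in C(I;V).
\]
Scaling $\psi$ gives $|\dual\psi h|\le\sqrt L\,\norm{\Lambda_*\psi}_Z$. By the Riesz representation theorem, there is $z\in Z$ with $\norm z_Z^2\le L$ and $\dual\psi h=(\Lambda_*\psi,z)_Z$ for all $\psi\in C(I;V)$. By density, $h=\Lambda z$. Since $\Lambda$ is injective, $z$ is determined by $h$. This proves ``$\ge$'' in \eqref{eq:Gpp}. It also shows that $\Delta_{s_k}(h_k)\to\infty$ if $h\notin\Lambda Z$.

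\emph{Recovery sequence.}
Let $z\in Z$ and $s_k\searrow0$. Set $\beta_k:=\beta$ where $|\beta|\le s_k^{-1/2}$, and $\beta_k:=0$ elsewhere. For large $k$, we define a path $x_k$ as follows. For $t$ between $t_i$ and $t_i+s_k\tau_i$, it follows that one of the two branches at $t_i$ which differs from $\bar x(t)$. For all other $t$, it equals $\bar x(t)+s_k\beta_k(t)$. We put
\[
u_k(t):=\big(\bar p(x_k(t),t)+s_k\alpha(t)\big)\,\delta_{x_k(t)},\qquad h_k:=(u_k-\bar u)/s_k .
\]
For $\psi\in Y$,
\[
\dual\psi{h_k}=\int_0^T\alpha(t)\psi(x_k(t),t)+\frac{(\bar p\psi)(x_k(t),t)-(\bar p\psi)(\bar x(t),t)}{s_k}\dt\to\dual\psi{\Lambda z}.
\]
Here we used continuity of $\bar p\psi$ on the $n$ short intervals, and dominated convergence with the bound $C(|\alpha|+|\beta|)\norm{\psi(t)}_V$ elsewhere.

On the $i$th short interval, $w(\bar x(t),t)-w(x_k(t),t)=\kappa_i|t-t_i|+o(s_k)$. Elsewhere, this difference divided by $s_k^2$ is bounded by $C|\beta|^2$ and converges a.e.\ to $\frac12\beta^\top B\beta$. Thus \eqref{eq:Esingle} gives $2E(u_k)/s_k^2\to\norm z_Z^2$.
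\end{proof}

The first two terms in \eqref{eq:Gpp} correspond to the second subderivative of $j_2$ in \cite[Section~3.2]{BW}. The other two belong to directions that are not elements of $U$, namely dipoles along the path and Dirac measures in space-time.

\subsection{The no-gap condition}

Inserting Theorems~\ref{thm:NDC} and~\ref{thm:Gpp} into Theorem~\ref{thm:BW} gives our main result on second-order conditions.

\begin{theorem}[No-Gap Second-Order Condition]\label{thm:main}
Let Assumption~\ref{asm} be satisfied.
\begin{enumerate}
\item If quadratic growth \eqref{eq:QG} holds at $\bar u$, then $\bar u$ is a regular source.
\item Under strict complementarity, quadratic growth holds at $\bar u$ if and only if $\bar u$ is a regular source and
\begin{equation}\label{eq:SSC}
F''(\bar u)(\Lambda z)^2+\frac\mu\rho\bigg[\norm z_Z^2-\frac1{\rho^2}\Big(\int_0^T\bar a\alpha\dt\Big)^2\bigg]>0\qquad\forall z=(\alpha,\beta,\tau)\in Z\setminus\{0\}.
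\end{equation}
\item If $\bar u$ is a regular source with strict complementarity and a local minimizer w.r.t.\ $\norm\cdot_X$, then \eqref{eq:SSC} holds with ``$\ge$''.
\end{enumerate}
\end{theorem}

\section{Application to parabolic control problems}\label{sec:app}

We fix $T_1>T$ and extend controls by zero to $(T,T_1)$. The Dirichlet heat semigroup on $\Omega$ is denoted by $e^{s\Delta}$. In Sections~\ref{sec:stab} and~\ref{sec:gen}, the state $y_u$ is the solution, in the sense of transposition, of
\[
\partial_ty-\Delta y=u\ \text{ in }\Omega\times(0,T_1),\qquad y=0\ \text{ on }\partial\Omega\times(0,T_1),\qquad y(0)=0 .
\]

\subsection{Stability of the path}\label{sec:stab}

Let $\omega\subset\Omega$ be open and nonempty. We consider the observation operator and its preadjoint
\begin{equation}\label{eq:terminal}
Ku:=y_u(T_1)|_\omega\in H:=L^2(\omega),\qquad (K_*q)(t)=e^{(T_1-t)\Delta}(\chi_\omega q).
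\end{equation}
The operator $K_*$ is bounded into $C^k(\bar\Omega\times I)$ for every $k$. Hence it is compact into $Y$, and $K$ extends to a sequentially weak-$\star$-to-strong continuous operator on $X$. If $q\ne0$, then $(K_*q)(t)\ne0$ for all $t\in I$. Consequently, if $F=f\circ K$ with $f\in C^2(H)$, then Assumption~\ref{asm} holds at \emph{every} nonzero stationary point.

We write $N(q):=|K_*q|_*$ and $\Theta:=\frac12N^2$, and note that $K\DD(K_*q)\subset\partial\Theta(q)$. We call $q\in H\setminus\{0\}$ \emph{regular} if $w_q:=\frac12(K_*q)^2$ has the following properties for all $t\in I$:
\begin{enumerate}[label=(\alph*)]
\item $\nabla^2w_q$ is negative definite at every global maximizer of $w_q(\cdot,t)$;
\item there are at most two global maximizers;
\item if there are two, $\partial_tw_q$ takes different values at them;
\item if $t\in\{0,T\}$, there is only one.
\end{enumerate}
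In this case, \eqref{eq:branch} shows that the times with two maximizers are isolated and that the maximizer jumps at each of them. Thus $q$ is regular if and only if $\DD(K_*q)$ consists of one regular source with strict complementarity.

\begin{lemma}\label{lem:open}
The regular points form an open cone in $H$, on which $\Theta$ is of class $C^\infty$. The number of jumps is locally constant on this cone. The jump times are smooth functions of $q$, and the pieces of the path are smooth functions of $(t,q)$.
\end{lemma}
\begin{proof}
Let $\bar q$ be regular with jump times $t_1,\dots,t_n$, and set $t_0:=0$ and $t_{n+1}:=T$. Apply the implicit function theorem to $\nabla(K_*q)(x,t)=0$. It extends the $i$th piece of the path to a smooth function $x_i(t,q)$, defined for $t$ near $[t_i,t_{i+1}]$ and $q$ near $\bar q$. This is the only spatial critical point in a fixed tube around that piece, and it is nondegenerate.

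Since $w_q\to w_{\bar q}$ uniformly as $q\to\bar q$, all global maximizers lie in these tubes. Two tubes share times only near some $t_i$. There, the difference of the two critical values has a nonzero time derivative. It therefore has exactly one zero $t_i(q)$, which is smooth in $q$. Hence $q$ is regular and
\[
\Theta(q)=\sum_{i=0}^n\int_{t_i(q)}^{t_{i+1}(q)}w_q(x_i(t,q),t)\dt . \qedhere
\]
\end{proof}

\begin{theorem}[Stability]\label{thm:stab}
Let $F=f\circ K$ with $K$ from \eqref{eq:terminal} and $f\in C^{r+1}(H)$, $1\le r\le\infty$. Let $\bar u\ne0$ be a stationary point with strict complementarity and quadratic growth. Then there is $\varepsilon>0$ such that, for all sufficiently small $\xi\in H$, the functional
\[
u\mapsto J(u)-(\xi,Ku)_H
\]
has exactly one stationary point $u_\xi$ with $\norm{u_\xi-\bar u}_X\le\varepsilon$. This point minimizes the functional on that ball. It is a regular source with as many jumps as $\bar u$. Its jump times, and the pieces of its path and amplitude, are $C^r$ functions of $\xi$ and of $(t,\xi)$, respectively.
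\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, the point $\bar v:=-\rho\nabla f(K\bar u)/\mu$ is regular and \eqref{eq:SSC} holds. Note that $\bar p=K_*\bar v$.

Let $\varepsilon$ be small. The image under $K$ of the closed $X$-ball of radius $\varepsilon$ around $\bar u$ is compact. Hence minimizing sequences in this ball are bounded in $U$, and a minimizer exists by the direct method. By \eqref{eq:QG}, its distance from $\bar u$ is $O(\norm\xi_H)$. It is therefore stationary for small $\xi$.

Now let $u$ be any stationary point in the ball. Then $u\ne0$, and $q:=\xi-\nabla f(Ku)$ satisfies $N(q)=\mu$ and $\mu j(u)=(q,Ku)_H$. Hence $v:=j(u)q/\mu$ is close to $\bar v$ if $\varepsilon$ and $\xi$ are small, and $u\in\DD(K_*v)$. By Lemma~\ref{lem:open}, the control $u$ is determined by $v$, and $Ku=\nabla\Theta(v)$. Thus $v$ solves
\[
\Psi(v):=\frac{\mu v}{N(v)}+\nabla f(\nabla\Theta(v))=\xi .
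\]
All claims follow from the inverse function theorem and Lemma~\ref{lem:open}, once we know that $\Psi'(\bar v)$ is invertible.

Lemma~\ref{lem:expand} gives $\nabla^2\Theta(\bar v)=K\Lambda\Lambda_*K_*$. For $\dot v\in H$ and $z=(\alpha,\beta,\tau):=\Lambda_*K_*\dot v$, we obtain
\[
\Psi'(\bar v)\dot v=\frac\mu\rho\Big(\dot v-\frac{(K\bar u,\dot v)_H}{\rho^2}\,\bar v\Big)+\nabla^2f(K\bar u)K\Lambda z .
\]
This operator is a compact perturbation of $\mu/\rho$ times the identity, so it suffices to prove injectivity. We have
\[
(\dot v,K\Lambda z)_H=\norm z_Z^2,\qquad (K\bar u,\dot v)_H=(\bar v,K\Lambda z)_H=\int_0^T\bar a\alpha\dt .
\]
Therefore $(\Psi'(\bar v)\dot v,K\Lambda z)_H$ is the left-hand side of \eqref{eq:SSC}. If $\Psi'(\bar v)\dot v=0$, it follows that $z=0$, and then $\dot v=0$.
\end{proof}

\subsection{Generic targets}\label{sec:gen}

We turn to the tracking problem
\begin{equation}\label{eq:OCP}\tag{OCP}
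\text{Minimize}\quad\tfrac12\norm{Ku-y_d}_H^2+\mu j(u)\qquad\text{w.r.t. } u\in U .
\end{equation}
For the moment, $H$ is any separable Hilbert space, and $K$ is the adjoint of a compact operator $K_*\colon H\to L^2(I;C_0(\Omega))$. We define $N$ and $\Theta$ as before.

Solutions exist by the direct method. A control $u$ is optimal if and only if its residual $q:=y_d-Ku$ satisfies
\begin{equation}\label{eq:opt}
N(q)\le\mu,\qquad(q,Ku)_H=\mu j(u).
\end{equation}
It follows that $q=q(y_d)$ is the projection of $y_d$ onto $\{N\le\mu\}$. In particular, it depends continuously on $y_d$. The only solution is $u=0$ unless $y_d$ belongs to the open set
\[
\OO:=\{y_d\in H\mid N(y_d)>\mu\}.
\]
Put $\KK(q):=K\DD(K_*q)\subset\partial\Theta(q)$. By \eqref{eq:opt}, the elements of $\OO$ are exactly the points
\begin{equation}\label{eq:param}
y_d=q+\lambda y\qquad\text{with}\quad N(q)=\mu,\quad\lambda>0,\quad y\in\KK(q),
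\end{equation}
and here $q=q(y_d)$. The solutions lie in $\lambda\DD(K_*q)$, where $\lambda=(q,y_d-q)_H/\mu^2$.

We need the following property of the observation:
\begin{equation}\label{eq:K}
\begin{gathered}
\text{if $v\in U\setminus\{0\}$ and $v(t)$ has compact support in $\Omega$ for a.a.\ $t$,}\\
\text{then $\{K(\theta v)\mid\theta\in L^\infty(I)\}$ has infinite dimension.}
\end{gathered}
\end{equation}
It holds if $K$ is injective, and it fails if $K$ has finite rank. It implies that the extreme points of $\KK(q)$ are dense in $\KK(q)$. This allows us to pass from generic adjoint states to generic targets.

\begin{lemma}\label{lem:transfer}
Assume \eqref{eq:K}, and let $\RR\subset H$ be a dense cone. Then $\{y_d\in\OO\mid q(y_d)\in\RR\}$ is dense in $\OO$.
\end{lemma}
\begin{proof}
Let $y_d=q+\lambda y$ be as in \eqref{eq:param}, and let $\varepsilon>0$. The set $\KK(q)$ is convex and compact. Choose an orthogonal projection $P$ of finite rank with $\norm{y'-Py'}_H\le\varepsilon$ for all $y'\in\KK(q)$. Let $\hat y$ be an extreme point of the compact convex set
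\[
\{y'\in\KK(q)\mid Py'=Py\}.
\]
Then $\norm{\hat y-y}_H\le2\varepsilon$.

We claim that every $u\in\DD(K_*q)$ with $Ku=\hat y$ is a single source. Otherwise, take $v$ from Lemma~\ref{lem:split}. By \eqref{eq:K}, there is $\theta$ with $\norm\theta_\infty\le1$, $K(\theta v)\ne0$ and $PK(\theta v)=0$. The points $\hat y\pm K(\theta v)$ then contradict the choice of $\hat y$. Since single sources are extreme points of $\DD(K_*q)$, the claim shows that $\hat y$ is an extreme point of $\KK(q)$ itself.

By Milman's converse of the Krein--Milman theorem, $\hat y$ does not belong to the closed convex hull of $\{y'\in\KK(q)\mid\norm{y'-\hat y}_H\ge\varepsilon\}$. Hence there is $g\in H$ such that
\begin{equation}\label{eq:slice}
y'\in\KK(q),\quad(g,y'-\hat y)_H\ge0\qquad\Longrightarrow\qquad\norm{y'-\hat y}_H<\varepsilon .
\end{equation}
By density of $\RR$, there are $g_k\to g$ with $q_k:=q+g_k/k\in\RR$. Pick $u_k\in\DD(K_*q_k)$. A subsequence converges weak-$\star$ in $U$ to an element of $\DD(K_*q)$, so that $Ku_k\to y_\infty\in\KK(q)$. Monotonicity of $\partial\Theta$ gives $(g_k,Ku_k-\hat y)_H\ge0$. By \eqref{eq:slice}, we obtain $\norm{y_\infty-\hat y}_H<\varepsilon$.

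The targets $\frac{\mu}{N(q_k)}(q_k+\lambda Ku_k)$ have the form \eqref{eq:param}, with residuals $\mu q_k/N(q_k)\in\RR$. They converge to $q+\lambda y_\infty$, which is within $3\lambda\varepsilon$ of $y_d$.
\end{proof}

\begin{lemma}\label{lem:heat}
The operator \eqref{eq:terminal} satisfies \eqref{eq:K}, and the regular points are dense in $H$.
\end{lemma}
\begin{proof}
Let $\nu$ be a finite measure on $\Omega$ or a distribution with compact support in $\Omega$, and let $s>0$. Then
\begin{equation}\label{eq:UC}
(e^{s\Delta}\nu)|_\omega=0\qquad\Longrightarrow\qquad\nu=0 .
\end{equation}
Indeed, $e^{s\Delta}\nu$ is real analytic in $\Omega$, so it vanishes identically. Thus $\nu$ annihilates all Dirichlet eigenfunctions. The eigenfunction expansion of a test function converges in every $C^k(\bar\Omega)$, whence $\nu=0$.

\emph{Property \eqref{eq:K}.}
We have $K(\theta v)=\int_0^T\theta(t)k(t)\dt$ with $k(t):=(e^{(T_1-t)\Delta}v(t))|_\omega$. If these integrals lay in a finite-dimensional space, then so would $k(t)$ for a.a.\ $t$. We would then find times $s_1<\dots<s_m$, at which $v$ is nonzero and compactly supported, and a relation $\sum_lc_lk(s_l)=0$ with $c_m=1$. By \eqref{eq:UC},
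\[
v(s_m)=-\sum_{l<m}c_l\,e^{(s_m-s_l)\Delta}v(s_l).
\]
Thus $v(s_m)$ would be a nonzero real analytic function with compact support, which is impossible.

\emph{Density.}
Let $q\ne0$ and $p:=K_*q$. We use $\partial_tp=-\Delta p$. We also use that, at a local extremum, the third derivative vanishes in every null direction of the Hessian. If one of the properties (a)--(d) fails, the corresponding system below has a solution. Here $|e|=1$, $\sigma,\sigma'\in\{\pm1\}$, the points $x_l$ are distinct, and $p$ is evaluated at time $t$.
\[
\begin{array}{c|l|l|c}
&\text{equations}&\text{unknowns}&\text{dimension}\\\hline
\text{(a)}&\nabla p(x)=0,\ \nabla^2p(x)e=0,\ \partial_e^3p(x)=0&x,e,t&2d\\
\text{(b)}&\nabla p(x_l)=0,\ p(x_1)=\sigma p(x_2)=\sigma'p(x_3)&x_1,x_2,x_3,t&3d+1\\
\text{(c)}&\nabla p(x_l)=0,\ p(x_1)=\sigma p(x_2),\ \Delta p(x_1)=\sigma\Delta p(x_2)&x_1,x_2,t&2d+1\\
\text{(d)}&\nabla p(x_l)=0,\ p(x_1)=\sigma p(x_2),\ t\in\{0,T\}\text{ fixed}&x_1,x_2&2d
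\end{array}
\]
Each system has the form $L(\gamma)q=0$. Here $\gamma$ ranges over a manifold of the listed dimension $m$, and $L(\gamma)\colon H\to\R^{m+1}$ is linear and depends smoothly on $\gamma$. By \eqref{eq:UC}, the spatial derivatives of $p(\cdot,t)$ at finitely many distinct points are linearly independent functionals of $q$. Hence every $L(\gamma)$ is surjective.

Cover the manifold by countably many compact sets $Q$, for each of which there is a subspace $H_Q\subset H$ of dimension $m+1$ on which all $L(\gamma)$, $\gamma\in Q$, are invertible. The set
\[
\{q\in H\mid L(\gamma)q=0\text{ for some }\gamma\in Q\}
\]
is closed. Its intersection with any affine space $q+H_Q$ is the image of $Q$ under the smooth map $\gamma\mapsto q-(L(\gamma)|_{H_Q})^{-1}L(\gamma)q$. This image is a null set in $q+H_Q$, so the closed set has empty interior. Baire's theorem completes the proof.
\end{proof}

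\begin{theorem}[Generic Targets, Terminal Observation]\label{thm:generic}
Consider \eqref{eq:OCP} with the observation \eqref{eq:terminal}, where $T_1>T$ and $d\ge1$. There is an open and dense subset of $\OO$ such that, for every target $y_d$ in it, the following assertions hold.
\begin{enumerate}
\item The optimal control is unique. It is a regular source with strict complementarity. In particular, it is one point source that moves along a piecewise smooth path with finitely many jumps.
\item Quadratic growth \eqref{eq:QG} holds.
\item The number of jumps is locally constant in $y_d$. The jump times and the pieces of the path and of the amplitude are $C^\infty$ functions of $y_d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the set of all $y_d\in\OO$ for which $q=q(y_d)$ is regular. It is open by Lemma~\ref{lem:open}, and dense in $\OO$ by Lemmas~\ref{lem:transfer} and~\ref{lem:heat}. Since all solutions lie in $\lambda\DD(K_*q)$, assertion (i) follows.

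In \eqref{eq:SSC}, the first term is $\norm{K\Lambda z}_H^2$. Because $\norm{\bar a}_{L^2(I)}=\rho$, the bracket is nonnegative and vanishes only for $z=(c\bar a,0,0)$ with $c\in\R$. For such $z$ we have $\Lambda z=c\bar u$, and $K\bar u\ne0$ by \eqref{eq:opt}. Hence \eqref{eq:SSC} holds, and Theorem~\ref{thm:main} gives (ii).

Replacing $y_d$ by $y_d+\xi$ changes the objective by $-(\xi,Ku)_H$ and a constant. Since the problem is convex, (iii) follows from Theorem~\ref{thm:stab}.
\end{proof}

Lemma~\ref{lem:transfer} requires no differentiability of the adjoint state. It therefore also applies to the problem of \cite{CCK}, in which the state is observed everywhere while the control acts.

\begin{theorem}[Generic Targets, Distributed Observation]\label{thm:CCK}
Let $d\le3$, $H=L^2(\Omega\times(0,T))$ and $Ku=y_u|_{\Omega\times(0,T)}$. For all $y_d$ outside of a meagre subset of $H$, the unique solution of \eqref{eq:OCP} has the form $\bar u(t)=a(t)\delta_{x(t)}$ for a.a.\ $t$, with $a\in L^2(I)$ and a measurable path $x$.
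\end{theorem}
\begin{proof}
The operator $K_*$ solves the backward heat equation. It maps $H$ boundedly into the space $L^2(I;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(I;L^2(\Omega))$. By the Aubin--Lions lemma, it is compact into $L^2(I;C_0(\Omega))$. Its range contains all test functions on $\Omega\times(0,T)$, so $K$ is injective. This gives \eqref{eq:K} and uniqueness of the solution.

Let $\RR$ be the cone of points at which $\Theta$ is G\^ateaux differentiable. By Mazur's theorem \cite[Theorem~1.20]{Ph}, it is a dense $G_\delta$ set. By Lemma~\ref{lem:transfer} and continuity of $q(\cdot)$, the set $\{y_d\in\OO\mid q(y_d)\in\RR\}$ is a dense $G_\delta$ subset of $\OO$. For $q\in\RR$, the set $\KK(q)$ is a singleton, and hence so is $\DD(K_*q)$. By Lemma~\ref{lem:split}, its element is a single source. For $y_d\notin\OO$, the solution is zero.
\end{proof}

Exceptional targets do exist. Suppose that $N(q)=\mu$ and that, on a set of times of positive measure, $|K_*q|$ attains a positive spatial maximum at two points, for instance by symmetry. Then $\DD(K_*q)$ contains a control $u$ with two simultaneous sources, and $u$ is optimal for $y_d=q+Ku$. The last two theorems show that arbitrarily small changes of such a target lead to a single source. Both theorems are topological statements. They make no assertion about the probability of exceptional targets under a given noise model.

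\subsection{A semilinear equation}

We finally show that Theorem~\ref{thm:main} covers a nonconvex problem in which the nonlinearity and the observation act at the location of the source. Let $d=1$ and $Q_1:=\Omega\times(0,T_1)$. Let $y_d$ be H\"older continuous on $\bar Q_1$, and let $c\in C^3(\R)$ have bounded derivatives of orders one to three. We consider
\[
F(u):=\tfrac12\norm{y_u-y_d}_{L^2(Q_1)}^2,\qquad\partial_ty_u-\partial_{xx}y_u+c(y_u)=u\ \text{ in }Q_1,
\]
with zero initial and boundary values. Since $c$ is Lipschitz continuous, there is a unique solution $y_u\in L^2(Q_1)$ in the sense of transposition. For $b\in L^\infty(Q_1)$, let $S_bg$ denote the solution of $-\partial_t\psi-\partial_{xx}\psi+b\psi=g$ in $Q_1$ with zero terminal and boundary values.

\begin{theorem}
In this one-dimensional setting, let $\bar u\ne0$ be stationary, with state $\bar y$ and adjoint state $\varphi:=S_{c'(\bar y)}(\bar y-y_d)$. Suppose that $\varphi(\cdot,t)\not\equiv0$ for every $t\in I$. Then Assumption~\ref{asm} holds with
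\[
F'(\bar u)=\varphi|_{\Omega\times I},\qquad F''(\bar u)h^2=\int_{Q_1}\big(1-\varphi\,c''(\bar y)\big)z_h^2\,\mathrm{d}(x,t),\qquad z_h:=S_{c'(\bar y)}^\star h .
\]
Consequently, all assertions of Theorem~\ref{thm:main} are valid at $\bar u$.
\end{theorem}
\begin{proof}
As operators from $L^{5/3}(\Omega)$ to $L^\infty(\Omega)$, the maps $e^{s\Delta}$ and $\partial_xe^{s\Delta}$ have norms $O(s^{-3/10})$ and $O(s^{-4/5})$. These bounds belong to $L^{5/2}(0,T_1)$ and $L^{10/9}(0,T_1)$, respectively. By the inequalities of Young and Gronwall, $S_b\colon L^{5/3}(Q_1)\to Y$ is bounded, uniformly for bounded $\norm b_\infty$. The restriction of $S_b$ to $L^2(Q_1)$ is compact, since $W^{2,1}_2(Q_1)$ embeds compactly into $C(\bar Q_1)$ and into $L^2(I;C^1(\bar\Omega))$. Hence $\varphi$ is bounded, $F'(\bar u)\in Y$, and $h\mapsto F''(\bar u)h^2$ is sequentially weak-$\star$ continuous.

Let $h\in U$ and $e:=y_{\bar u+h}-\bar y$. The function $e$ solves a linear equation with source $h$ and a potential bounded by $\norm{c'}_\infty$. By duality, $\norm e_{L^{5/2}(Q_1)}\le C\norm h_X$. The remainder $r:=c(\bar y+e)-c(\bar y)-c'(\bar y)e$ satisfies
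\[
|r|\le C|e|^{5/4},\qquad|r-\tfrac12c''(\bar y)e^2|\le C|e|^{5/2}.
\]
Therefore $\norm{e-z_h}_{L^2(Q_1)}\le C\norm r_{L^2(Q_1)}\le C\norm h_X^{5/4}$. We insert these estimates into the identity
\[
F(\bar u+h)-F(\bar u)=\dual\varphi h+\int_{Q_1}\tfrac12e^2-\varphi r\,\mathrm{d}(x,t).
\]
This gives the expansion in Assumption~\ref{asm}(i), with remainder $O(\norm h_X^{9/4})$.

By \eqref{eq:D}, the function $t\mapsto\norm{\bar u(t)}_{\MM(\Omega)}$ is bounded. Since $d=1$, the control $\bar u$ is the spatial derivative of a bounded function. Hence $\bar y$ is H\"older continuous, and interior Schauder estimates give the regularity of $\varphi$ required in Assumption~\ref{asm}(iii), see \cite[Chapters~III and~IV]{LSU}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BW} N.~Borchard and G.~Wachsmuth, Second-order conditions for spatio-temporally sparse optimal control via second subderivatives, \emph{J. Nonsmooth Anal. Optim.} 5 (2024), 12604.

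\bibitem{CCK} E.~Casas, C.~Clason, and K.~Kunisch, Parabolic control problems in measure spaces with sparse solutions, \emph{SIAM J. Control Optim.} 51 (2013), 28--63.

\bibitem{CHW} E.~Casas, R.~Herzog, and G.~Wachsmuth, Analysis of spatio-temporally sparse optimal control problems of semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 263--295.

\bibitem{CW} C.~Christof and G.~Wachsmuth, No-gap second-order conditions via a directional curvature functional, \emph{SIAM J. Optim.} 28 (2018), 2097--2130.

\bibitem{CRKB} C.~Clason, A.~Rund, K.~Kunisch, and R.~C.~Barnard, A convex penalty for switching control of partial differential equations, \emph{Systems Control Lett.} 89 (2016), 66--73.

\bibitem{DCW} A.~Dom\'inguez Corella and G.~Wachsmuth, Stability and genericity of bang-bang controls in affine problems, \emph{SIAM J. Control Optim.} 62 (2024).

\bibitem{DP} V.~Duval and G.~Peyr\'e, Exact support recovery for sparse spikes deconvolution, \emph{Found. Comput. Math.} 15 (2015), 1315--1355.

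\bibitem{GG} M.~Golubitsky and V.~Guillemin, \emph{Stable Mappings and Their Singularities}, Springer, 1973.

\bibitem{KPV} K.~Kunisch, K.~Pieper, and B.~Vexler, Measure valued directional sparsity for parabolic optimal control problems, \emph{SIAM J. Control Optim.} 52 (2014), 3078--3108.

\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov, and N.~N.~Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{OM} N.~P.~Osmolovskii and H.~Maurer, \emph{Applications to Regular and Bang-Bang Control}, SIAM, 2012.

\bibitem{Ph} R.~R.~Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, second edition, Springer, 1993.

\bibitem{WW} D.~Wachsmuth and G.~Wachsmuth, Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$, \emph{J. Nonsmooth Anal. Optim.} 3 (2022).

\bibitem{WWa} G.~Wachsmuth and D.~Walter, No-gap second-order conditions for minimization problems in spaces of measures, arXiv:2403.12001.

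\bibitem{Z} E.~Zuazua, Switching control, \emph{J. Eur. Math. Soc.} 13 (2011), 85--117.

\end{thebibliography}

\end{document}
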